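# Tightness of Quadratic Matching Relaxations near an Asymmetric Surface

Claude

*Autonomous unpublished manuscript*

## Abstract

Kezurer, Kovalsky, Basri and Lipman introduced lifted semidefinite relaxations for matching a pair of shapes (QAM-SDP) and a collection of shapes (CCM-SDP). In their experiments the relaxations usually returned the global optimum, even for different shapes sampled independently. We prove tightness results of this kind for full matchings with geodesic distances.

Every closed surface without symmetries has a $C^2$-neighborhood of metrics in which the continuum forms of both relaxations are exact, for any number of shapes. For samples of these shapes with Wasserstein error $\delta$, the optimality gap of the finite programs is $O(\delta^2)$. Conversely, if the isometry group is finite and nontrivial, then every neighborhood contains a collection on which the continuum CCM-SDP has a constant relative gap. Lastly, between a sufficiently fine and even sample of a surface with finite isometry group and any metric space of the same size and bounded diameter, QAM-SDP approximates the minimal distortion within a constant factor. All constants depend on the reference surface. The results also hold for aspherical manifolds and for generic metrics in every dimension at least two.

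## 1. Introduction

Quadratic Assignment Matching (QAM) seeks a correspondence between two point sets that distorts pairwise distances as little as possible. Consistent Collection Matching (CCM) seeks such correspondences between all pairs in a collection, subject to consistency under composition. Both problems are NP-hard.

Kezurer et al. [KKBL15] relaxed them by replacing the products $X_{qr}X_{st}$ of entries of a permutation matrix with a nonnegative positive semidefinite matrix $Y$. For pairs of surfaces with geodesic distances, more than 90% of their runs ended with a certificate of global optimality. For random objectives the gap did not vanish. Their theory shows that the relaxation dominates the spectral and doubly-stochastic ones, but does not explain this difference.

The usual explanation of tightness is a recovery theorem: one input is a slightly perturbed, relabeled copy of the other, and the relaxation finds the relabeling. This does not describe shape matching. Two shapes are sampled separately, and the deformation between them may be much larger than the spacing of the samples, so there is no relabeling to recover.

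In this paper we prove tightness in that regime. Fix a closed surface with finite isometry group and consider collections of nearby metrics. In the continuum, *the relaxation is exact on all sufficiently near collections if and only if the surface has no symmetry* (Theorem 1). In the asymmetric case the permitted deformation does not depend on the number of shapes. Within this fixed neighborhood, the optimality gap of the finite programs is quadratic in the sampling error (Theorem 2). Far from isometry, QAM-SDP still gives a constant-factor approximation, provided that one input is a fine, even sample of the surface (Theorem 3).

Each of the two semidefinite constraints has its own role in the proof. Positivity of $Y$ yields a product rule, by which a relaxed matching that nearly preserves distances nearly preserves every kernel built from them. Such kernels turn out to provide coordinates on an asymmetric surface. Positivity of the block matrix of pairwise maps yields an approximate Stokes formula, which cancels the first-order gain that inconsistent maps could otherwise achieve.

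## 2. Previous work

**Lifted relaxations.** Semidefinite lifts of quadratic assignment go back to [ZKRW98], and the semidefinite consistency constraint is due to [HG13]. Related relaxations were proposed for the Gromov–Hausdorff distance in [VBBW16] and for the Gromov–Wasserstein distance in [CNKS24]. The latter work also observes frequent exactness, and asks whether the instances arising in practice are tractable. Our continuum formulation for a pair uses its constraints. The existence of optimal maps for the unrelaxed Euclidean problem is studied in [DLV22].

**Exactness.** Relaxations of exactly isometric problems, including symmetric ones, are analyzed in [DL17, Dym18]. Recovery of a planted permutation is proved in [ABK15, Lin24] when the noise is small compared with spectral gaps of the input matrix. Further exactness conditions appear in [CS24]. These results do not cover a fixed deformation of a surface as the sampling is refined. We know of no earlier exactness theorem for CCM-SDP on non-isometric shapes.

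**Tools.** For graphs, [MRV24] relates zero-cost doubly nonnegative matchings to coherent algebras. Lemma 1 is a quantitative form of one direction of this relation, and the colors of Section 4.2 are continuous Weisfeiler–Leman colors. The heat kernel from one point was used for matching generic shapes in [OMMG10], which motivates our notion of an anchor. Lemma 3 is an instance of the boundary control method [BK92, HLOS18]. Rounding by conditioning follows [BRS11], and Section 5.4 uses the simplex construction familiar from graph coloring relaxations [FJ97].

## 3. Problem statement

A *shape* is a compact metric space with a Borel probability measure. Finite shapes carry the uniform measure. A *manifold* $(M,g)$ is smooth, closed, connected and of dimension $k\ge2$, with geodesic distance $d$, normalized volume $\mu$ and isometry group $G$. It is *asymmetric* if $G$ is trivial. We embed $(M,g)$ isometrically in some $\mathbb R^N$ and identify vector fields with 1-forms.

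Fix a smooth even loss $\ell$ with $\ell(0)=0$, $\ell''(0)>0$ and $\ell>0$ elsewhere. Up to normalization, $\ell(t)=1-e^{-t^2/\sigma^2}$ gives the isometric matching functional of [KKBL15], and $\ell(t)=t^2$ gives their graph matching functional. For $s$ in a bounded interval and $|h|$ small,

$$c s^2\le \ell(h+s)-\ell(h)-\ell'(h)s\le Cs^2. \tag{1}$$

Indeed, the middle expression divided by $s^2$ is continuous, and is positive when $h=0$. Throughout, $c,C>0$ may depend on $(M,g)$ and $\ell$, but never on the number of points or shapes.

**The relaxation.** A *lifted matching* between shapes $(M^1,d_1,\mu_1)$ and $(M^2,d_2,\mu_2)$ is the law $Y$ of a random quadruple $(x,y,x',y')\in(M^1\times M^2)^2$. It is symmetric under exchanging $(x,y)$ with $(x',y')$, and satisfies

$$\mathbb E\, f(x,y)f(x',y')\ge0\quad\text{for every bounded Borel } f, \tag{2a}$$

$$x'\sim\mu_1,\quad y'\sim\mu_2,\quad\text{and each of } x',y' \text{ is independent of }(x,y). \tag{2b}$$

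We write $X$ for the law of $(x,y)$, and set

$$\operatorname{cost}(Y)=\mathbb E\,\ell\big(d_1(x,x')-d_2(y,y')\big).$$

The *lift* of a measure-preserving map $T$ is the law of $(x,Tx,x',Tx')$ with $x,x'$ independent.

For $m$ shapes, a feasible point $\mathbf Y$ consists of lifted matchings $Y^{ij}$. Here $Y^{ii}$ is the lift of the identity, $Y^{ji}$ is $Y^{ij}$ with the two shapes exchanged, and

$$\sum_{i,j}\mathbb E_{X^{ij}}f_i(x)f_j(y)\ge0\quad\text{for all bounded Borel } f_1,\dots,f_m. \tag{3}$$

For $m=2$, condition (3) is automatic. Set $\operatorname{cost}(\mathbf Y)=m^{-2}\sum_{i,j}\operatorname{cost}(Y^{ij})$, and let SDP be its infimum. Let OPT be the infimum over lifts of *consistent matchings*, that is, measure-preserving bijections with $T_{jl}\circ T_{ij}=T_{il}$.

**Finite shapes.** For $n$-point shapes, SDP denotes the normalized value of the original programs (7) and (10) of [KKBL15] for full permutations. Their constraints include the following:

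- $X$ is doubly stochastic and $Y\ge0$;
- $Y\succeq[X][X]^T$ and $\operatorname{tr}Y=n$, where $[X]$ is the column stack of $X$;
- $Y_{qrst}=0$ when exactly one of $q=s$, $r=t$ holds;
- for collections, the block matrix $(X^{ij})$ is positive semidefinite, which is (3).

These constraints make $Y/n^2$ a lifted matching. To see this, let $\mathbf 1_s\in\mathbb R^{n^2}$ indicate row $s$. The nonnegative numbers $\mathbf 1_s^T(Y-[X][X]^T)\mathbf 1_s$ sum to $\operatorname{tr}Y-n=0$. Hence $Y\mathbf 1_s=[X]$, and likewise for columns. This gives (2b), and also $Y_{qrqr}=X_{qr}$.

**Anchors.** Let $P_\lambda(x,z)$ be the kernel of the projection onto the $\lambda$-eigenspace of $-\Delta$ in $L^2(\mu)$. A point $o$ is an *anchor* if the differentials of the functions $P_\lambda(o,\cdot)$ span the cotangent space at some point. Anchors form an open set, and $M$ is *anchored* if this set is nonempty. The following is proved in Appendix A.

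**Proposition 1.** The following manifolds are anchored: all surfaces other than round spheres and round projective planes; all aspherical manifolds; and all manifolds with simple Laplace spectrum.

Simple spectrum is generic [Uhl76]. Every surface with finite isometry group is anchored, so for surfaces the anchor hypothesis below can be omitted. Recall that $G$ is always finite for a surface of negative Euler characteristic.

**Theorem 1.** Let $(M,g)$ be anchored, with finite isometry group $G$.

(a) If $G$ is trivial, there is $\varepsilon>0$ with the following property. For every $m\ge2$ and all smooth metrics $g_1,\dots,g_m$ with $\|g_i-g\|_{C^2}\le\varepsilon$, the relaxation for the shapes $(M,g_i)$ has a unique minimizer. It is the lift of a consistent family of $C^1$ diffeomorphisms $T_{ij}$. In particular, $\mathrm{SDP}=\mathrm{OPT}$.

(b) If $G$ is nontrivial, there is $c>0$ such that every $C^\infty$-neighborhood of $g$ contains $|G|+1$ metrics for which $\mathrm{OPT}>0$ and $\mathrm{SDP}\le(1-c)\,\mathrm{OPT}$.

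Call a finite subset of a manifold a *$\delta$-sample* if its uniform measure is within 2-Wasserstein distance $\delta$ of the normalized volume.

**Theorem 2.** In the setting of Theorem 1(a), take any $n$-point $\delta$-sample of each $(M,g_i)$. For these finite shapes,

$$0\le \mathrm{OPT}-\mathrm{SDP}\le C\delta^2 .$$

Moreover, every optimal solution of the relaxation satisfies $m^{-2}\sum_{i,j}\mathbb E_{X^{ij}}\,d(T_{ij}x,y)^2\le C\delta^2$.

For evenly spread points on a surface, $\delta=O(n^{-1/2})$, so the gap is $O(1/n)$.

**Theorem 3.** Let $M$ be anchored, with finite isometry group, and let $D_0>0$. There are $\delta_0,C>0$, depending also on $D_0$, such that the following hold for every $n$-point $\delta_0$-sample $P$ of $M$ and every $n$-point metric space $Q$ of diameter at most $D_0$.

(a) Every feasible point $Y$ of QAM-SDP can be rounded, using at most $n^2$ linear assignment problems, to a permutation of cost at most $C\operatorname{cost}(Y)$.

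(b) Suppose that $M$ is asymmetric, that $P$ is $\sigma_0$-separated, and that some bijection $P\to Q$ changes all distances by at most $\sigma_0/C$. Then its lift is the unique minimizer of QAM-SDP.

## 4. Quadratic assignment matching on manifolds

We first find a large family of kernels that a lifted matching must nearly preserve. We then show that this family determines points up to isometry, and that finitely many of its members do so stably.

### 4.1. A product rule

A *term* is an expression built from the symbol $d$ by finitely many of the following operations:

- applying a locally Lipschitz function entrywise to several terms;
- transposition;
- composition, $(K_1\circ K_2)(x,x')=\int K_1(x,z)K_2(z,x')\,d\mu(z)$.

On each shape $M^i$, a term $\tau$ evaluates to a continuous kernel $\tau^i$.

**Lemma 1.** For every term $\tau$ and every lifted matching,

$$\mathbb E\big(\tau^1(x,x')-\tau^2(y,y')\big)^2\le C_\tau\,\mathbb E\big(d_1(x,x')-d_2(y,y')\big)^2,$$

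where $C_\tau$ depends only on $\tau$ and on a bound for the diameters.

*Proof.* Write $[K,K']=\|K(x,x')-K'(y,y')\|_{L^2(Y)}$. We use induction on $\tau$. Entrywise operations and transposition are immediate, so it suffices to prove

$$[K_1\circ K_2,\,K_1'\circ K_2']\le\|K_1\|_\infty[K_2,K_2']+\|K_2'\|_\infty[K_1,K_1']. \tag{4}$$

By approximating the kernels uniformly with step functions, we may assume that the spaces are finite, with positive weights $\mu_x,\nu_y$. Represent $K$ by the matrix with entries $\sqrt{\mu_x}K(x,x')\sqrt{\mu_{x'}}$, and $K'$ likewise. Composition becomes matrix multiplication, and the operator norm is at most the supremum of the kernel.

By (2a) there is a random matrix $Z$ with

$$\mathbb E Z_{xy}Z_{x'y'}=Y(x,y,x',y')\big/\sqrt{\mu_x\nu_y\mu_{x'}\nu_{y'}}.$$

The symmetric matrix $\mathbb EZZ^T$ has nonnegative entries, and by (2b) it fixes the positive vector $\sqrt\mu$. Thus $\mathbb EZZ^T\preceq I$, and similarly $\mathbb EZ^TZ\preceq I$. Put $R=(I-\mathbb EZZ^T)^{1/2}$ and $R'=(I-\mathbb EZ^TZ)^{1/2}$. Expanding the squares gives

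$$[K,K']^2=\mathbb E\|KZ-ZK'\|_F^2+\|KR\|_F^2+\|R'K'\|_F^2 .$$

For the products $K_1K_2$ and $K_1'K_2'$, the triple of matrices on the right equals

$$K_1\,\big(K_2Z-ZK_2',\ K_2R,\ 0\big)+\big(K_1Z-ZK_1',\ 0,\ R'K_1'\big)\,K_2'.$$

The triangle inequality gives (4). □

### 4.2. Colors and isometries

On a manifold $M$, two pairs have the same *color*, written $(x,x')\sim(y,y')$, if every term takes the same value on them. Isometries preserve colors. By Stone–Weierstrass, the uniform closure $\mathcal A$ of the terms consists of all continuous kernels that depend only on the color.

We use the mollifying terms $S_r=r^{-k}\psi(d^2/r^2)$, where $\psi\ge0$ is smooth and compactly supported. Normalize $\psi$ so that $S_rf\to f$ as $r\to0$. Normal coordinates show that for smooth $f$ this convergence holds in $C^1$.

**Lemma 2.** (a) If $(x,x')\sim(y,y')$, then for every $z$ there is $w$ with $(x,z)\sim(y,w)$ and $(z,x')\sim(w,y')$.

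(b) Each $P_\lambda$ depends only on the color.

*Proof.* (a) Given finitely many terms $\tau_a$ and $\eta>0$, form the terms

$$K_1=\Big(\eta-\sum_a|\tau_a-\tau_a(x,z)|\Big)_+,\qquad K_2=\Big(\eta-\sum_a|\tau_a-\tau_a(z,x')|\Big)_+.$$

Then $K_1\circ K_2$ is positive at $(x,x')$, hence at $(y,y')$. So some $w$ satisfies the required equalities for these terms up to $\eta$. Compactness gives the claim.

(b) Let $L_rf(z)=r^{-2}\int S_r(w,z)(f(w)-f(z))\,d\mu(w)$. Acting in the second variable, $L_r$ preserves $\mathcal A$, and therefore so does $e^{tL_r}$. These are contraction semigroups on $C(M)$, and $L_rf\to c\Delta f$ uniformly for smooth $f$. By the Trotter–Kato theorem [EK86], $e^{tL_r}\to e^{ct\Delta}$ strongly, and hence uniformly on compact subsets of $C(M)$.

Thus $K\circ p_t\in\mathcal A$ whenever $K\in\mathcal A$, where $p_t$ is the heat kernel. Taking $K=S_r$ and $r\to0$ gives $p_t\in\mathcal A$. The values of $p_t=\sum_\lambda e^{-\lambda t}P_\lambda$ at a pair, for all $t>0$, determine every $P_\lambda$ at that pair. □

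We will also use the following fact:

$$\text{if } d(p,z)=d(p,z') \text{ for all } p \text{ in a nonempty open set, then } z=z'. \tag{5}$$

To verify it, take $p\ne z$ in the set, and a second point $p_1$ of the set on a minimizing geodesic from $p$ to $z$. Then $d(p,z')=d(p,p_1)+d(p_1,z')$. So $z'$ lies on the same geodesic, at the same distance from $p$.

The next lemma is proved in Appendix B.

**Lemma 3.** Let $\phi$ be a distance-preserving bijection between two open balls of $M$, with $P_\lambda(\phi p,\phi q)=P_\lambda(p,q)$ for all $\lambda,p,q$. Then $\phi$ extends to an isometry of $M$.

**Proposition 2.** Let $o$ be an anchor with trivial stabilizer in $G$. If $(o,z)\sim(o',z')$, then $(o',z')=(\gamma o,\gamma z)$ for some $\gamma\in G$. If $G$ is trivial, distinct pairs in $M\times M$ have distinct colors.

*Proof.* By Lemma 2(b) and the inverse function theorem, there is a nonempty open set $U$ on which $p\mapsto\operatorname{color}(o,p)$ is injective.

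First let $z\in U$, and choose $\eta$ with $B(z,3\eta)\subset U$. Call $p\in B(z,\eta)$ and $q\in B(z',\eta)$ *partners* if $(o,p)\sim(o',q)$. By Lemma 2(a), every point of either ball has a partner.

Let $(p_1,q_1)$ and $(p_2,q_2)$ be two pairs of partners. Lemma 2(a), applied to $(o',q_1)\sim(o,p_1)$ and the point $q_2$, gives $p$ with

$$(o,p)\sim(o',q_2),\qquad (p,p_1)\sim(q_2,q_1).$$

The second relation puts $p$ in $B(z,3\eta)$, and the first then forces $p=p_2$. So $(p_2,p_1)\sim(q_2,q_1)$. Partnership is therefore a color-preserving bijection, and by Lemma 3 it extends to $\gamma\in G$ with $\gamma z=z'$. Since $d(o',\gamma p)=d(o,p)=d(\gamma o,\gamma p)$ for $p\in B(z,\eta)$, fact (5) gives $o'=\gamma o$.

Now let $z$ be arbitrary. For each $p\in U$, Lemma 2(a) gives $q$ with $(o,p)\sim(o',q)$ and $d(p,z)=d(q,z')$. By the first case, $(o',q)=(\gamma o,\gamma p)$ for some $\gamma\in G$. Since $o$ has trivial stabilizer, $\gamma$ does not depend on $p$. By (5), $z'=\gamma z$.

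Finally, suppose that $G$ is trivial and $(x,z)\sim(x',z')$. Lemma 2(a) gives $(o,z)\sim(o',z')$ for some $o'$, so $z=z'$. Transposing gives $x=x'$. □

### 4.3. Stable coordinates

**Proposition 3.** Let $M$ be anchored and $G$ finite. There are a nonempty open set $\Omega$, equal to $M$ when $G$ is trivial, and a finite vector of terms $F$ such that

$$|F(x,x')-F(y,y')|\ge c\,\big(d(x,y)+d(x',y')\big)\qquad(x,y\in\Omega,\ \ x',y'\in M). \tag{6}$$

This remains true when $F$ is evaluated with the distance $d'$ of any metric $C^2$-close to $g$ and any probability measure $\mu'$ weakly close to $\mu$.

*Proof.* If $G$ is trivial, set $\Theta(x,x')=(x,x')\in\mathbb R^{2N}$. Otherwise, points with trivial stabilizer are dense, so there is a ball of anchors whose translates under $G$ are disjoint. Take a smooth $\chi$ supported in this ball and equal to one on a smaller ball $\Omega$. Set

$$\Theta(x,x')=\sum_{\gamma\in G}\chi(\gamma x)\,(\gamma x,\gamma x').$$

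In both cases $\Theta$ is smooth and satisfies (6). By Proposition 2 it depends only on the color.

Fix $r$ so small that $S_r$ is smooth and $S_r\circ\Theta\circ S_r$ is $C^1$-close to $\Theta$. Then choose a vector of terms $\tau$ uniformly close to $\Theta$, and put $F=S_r\circ\tau\circ S_r$. Derivatives of $F$ fall only on the factors $S_r$, so $F$ is $C^1$-close to $\Theta$. This gives (6).

Under the stated perturbations, $S_r$ changes little in $C^1$. By induction on its construction, $\tau$ changes little in $C^0$. Hence $F$ changes little in $C^1$, and (6) persists. □

Suppose now that $M$ is also asymmetric, and let $(d',\mu')$ be as in Proposition 3. By (6) and Lemma 1, every lifted matching of $(M,d',\mu')$ with itself satisfies

$$\mathbb E\,d(x,y)^2\le C\,\mathbb E\big(d'(x,x')-d'(y,y')\big)^2. \tag{7}$$

### 4.4. Rounding

*Proof of Theorem 3.* (a) Let $A$ and $D$ be the distance matrices of $P$ and $Q$, and write $\|\cdot\|=n^{-1}\|\cdot\|_F$. Take a random matrix $Z$ with $\mathbb EZ_{qr}Z_{st}=Y_{qrst}$. The constraints give $\mathbb EZZ^T=\mathbb EZ^TZ=I$, and so

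$$\epsilon^2:=\mathbb E\|AZ-ZD\|^2=n^{-2}\sum Y_{qrst}(A_{qs}-D_{rt})^2\le C\operatorname{cost}(Y).$$

If $\delta_0$ is small, Proposition 3 applies to $P$, and a fixed fraction of $P$ lies in $\Omega$. By Lemma 1, for $(q,r,s,t)$ drawn from $Y/n^2$, some $q\in P\cap\Omega$ satisfies

$$\mathbb E\big[\,|F^P(q,s)-F^Q(r,t)|^2\ \big|\ q\,\big]\le C\epsilon^2. \tag{8}$$

Fix this $q$. The random variables $Z_{qr}$ are orthogonal, with second moments $X_{qr}$. The entrywise projection of $Z$ onto their span is $\sum_rZ_{qr}R^r$, where $R^r_{st}=Y_{qrst}/X_{qr}$ is doubly stochastic and indices with $X_{qr}=0$ are omitted. Let $Z^\perp$ be the remainder. Write $R=R^r$ with $r$ drawn from row $q$ of $X$. By orthogonality,

$$\mathbb E\|AR-RD\|^2+\mathbb E\|AZ^\perp-Z^\perp D\|^2=\epsilon^2 .$$

Put $v^2=\mathbb E\|AZ^\perp\|^2=\|A\|^2-\mathbb E\|AR\|^2$. The triangle inequality gives

$$\|D\|^2-\mathbb E\|RD\|^2=\mathbb E\|Z^\perp D\|^2\le(v+\epsilon)^2.$$

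The number $v^2$ is the mean conditional variance of the column $n^{-1/2}A_{\cdot s}$ given $(r,t)$. Let $s^*(r,t)$ minimize $|F^P(q,s^*)-F^Q(r,t)|$. Then (6) and (8) give $v^2\le\mathbb E\,d(s,s^*)^2\le C\epsilon^2$.

Let $\Pi$ be a permutation matrix minimizing $\|A(\Pi-R)\|$, which is a linear assignment problem. Averaging over a Birkhoff decomposition of $R$ shows that $\|A(\Pi-R)\|^2\le\|A\|^2-\|AR\|^2$. Also $\|(I-R^TR)D\|^2\le\|D\|^2-\|RD\|^2$, since $0\preceq R^TR\preceq I$. Now

$$\Pi^TA\Pi-D=(\Pi-R)^TA\Pi+R^TA(\Pi-R)+R^T(AR-RD)-(I-R^TR)D .$$

Its root mean square norm is at most $3v+2\epsilon\le C\epsilon$. Trying all pairs $(q,r)$ and keeping the best permutation proves (a).

(b) Identify $Q$ with $P$ through the given bijection. Apply (1) with $h=A_{yy'}-D_{yy'}$ and $s=A_{xx'}-A_{yy'}$. We have $|s|\le d(x,y)+d(x',y')$, and $d(x,y)\le d(x,y)^2/\sigma_0$ on $P$. By (7),

$$\operatorname{cost}(Y)-\operatorname{cost}(\mathrm{id})\ge\big(c-C\max|h|/\sigma_0\big)\,\mathbb E\,d(x,y)^2 .$$

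When $\max|h|/\sigma_0$ is small, the right side is positive unless $Y$ is the lift of the identity. □

## 5. Consistent collection matching

The optimal correspondences between non-isometric shapes are not known in advance. We first construct a consistent family that satisfies the first-order optimality conditions, and then show that it minimizes the relaxation.

### 5.1. Stationary maps

For a metric $g'$ near $g$, let $\xi'(x,x')\in T_xM\subset\mathbb R^N$ be the $g$-gradient of $d'(\cdot,x')$ at $x$. For each $x$ it exists for almost every $x'$. We write $\xi$ and $\xi_j$ when $g'$ is $g$ or $g_j$. The following lemma, proved in Appendix C, controls the singularities of the distance at the cut locus.

**Lemma 4.** The following hold uniformly for $g'$ in a $C^2$-neighborhood of $g$.

(a) The map $x\mapsto\xi'(x,\cdot)$ is Lipschitz from $M$ to $L^1(\mu)$.

(b) For every lifted matching of $(M,g')$ with itself, the remainder

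$$\rho=d'(y,y')-d'(x,x')-\xi'(x,x')\cdot(y-x)-\xi'(x',x)\cdot(y'-x')$$

satisfies $\mathbb E|\rho|\le C\,\mathbb E\,d(x,y)^2$.

(c) As $g'\to g$ in $C^2$ and diffeomorphisms $T$ tend uniformly to the identity,

$$\sup_x\int|\xi'(Tx,Tx')-\xi(x,x')|^2\,d\mu(x')\to0.$$

Let $d_i,\mu_i$ be the distance and normalized volume of $g_i$. Given $C^1$ diffeomorphisms $T_i:M\to M$, define

$$\tilde d_i(x,x')=d_i(T_ix,T_ix'),\qquad h_{ij}=\tilde d_i-\tilde d_j,$$

$$b_{ij}(x)=-\int\ell'(h_{ij}(x,x'))\,\xi_j(T_jx,T_jx')\,d\mu(x'),\qquad \omega_{ij}=b_{ij}\cdot dT_j .$$

The 1-form $\omega_{ij}$ describes the first variation of the cost of the pair $(i,j)$. The sum $\omega_{ij}+\omega_{ji}$ is exact: it is the differential of $\int\ell(h_{ij}(\cdot,x'))\,d\mu(x')$. The next lemma is proved in Appendix D.

**Lemma 5.** Suppose that $G$ is finite. For every $\eta>0$ there is $\varepsilon>0$, independent of $m$, with the following property. If $\|g_i-g\|_{C^2}\le\varepsilon$ for all $i$, there are $C^1$ diffeomorphisms $T_i$ within $\eta$ of the identity in $C^1$, such that $T_i$ pushes $\mu$ to $\mu_i$ and $\sum_i\omega_{ij}$ is exact for every $j$.

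It follows that $\sum_j\omega_{ij}$ is also exact for every $i$. The individual forms $\omega_{ij}$ need not be exact, because the best consistent maps need not be the best pairwise maps.

### 5.2. Exactness

*Proof of Theorem 1(a).* Take the maps of Lemma 5, and use them to identify shape $i$ with $(M,\tilde d_i,\mu)$. The candidate maps $T_{ij}=T_j\circ T_i^{-1}$ become the identity. For a feasible $\mathbf Y$, put

$$e_{ij}=\mathbb E_{X^{ij}}d(x,y)^2,\qquad \bar e=m^{-2}\sum_{i,j} e_{ij}.$$

We will show that

$$c\,\bar e\le\operatorname{cost}(\mathbf Y)-\operatorname{cost}(\mathrm{id})\le C\,\bar e. \tag{9}$$

This suffices, since $\bar e=0$ forces every $Y^{ij}$ to be the lift of the identity. Below, $o(1)$ tends to zero with $\eta$ and $\varepsilon$, uniformly in $m$ and $\mathbf Y$.

*The quadratic part.* Under $Y^{ij}$, write $\tilde d_i(x,x')-\tilde d_j(y,y')=h+s$, where

$$h=h_{ij}(x,x'),\qquad s=\tilde d_j(x,x')-\tilde d_j(y,y').$$

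We have $\|h\|_\infty=o(1)$. Applying (7) to $(M,g_j)$ shows that $\mathbb Es^2$ is comparable to $e_{ij}$. By (1), inequality (9) follows once we prove

$$\Big|\sum_{i,j}\mathbb E_{Y^{ij}}\,\ell'(h)s\Big|\le o(1)\sum_{i,j}e_{ij}. \tag{10}$$

*The linear part.* We first check that $\operatorname{Lip}(b_{ij})=o(1)$. Varying $x$ in the factor $\xi_j$ contributes at most $C\|h_{ij}\|_\infty$, by Lemma 4(a). Varying it in $\ell'(h_{ij})$ contributes at most $C\sup_x\int|\nabla_xh_{ij}(x,x')|\,d\mu(x')$, which is $o(1)$ by Lemma 4(c).

Next, expand $s$ using Lemma 4(b) on $(M,g_j)$. The symmetry of $Y^{ij}$ and the independence of $x'$ from $(x,y)$ give

$$\mathbb E\,\ell'(h)s=2\,\mathbb E_{X^{ij}}\,b_{ij}(x)\cdot(T_jy-T_jx)+o(1)\,e_{ij}. \tag{11}$$

Choose minimizing $g$-geodesics $\overline{xy}$ measurably, and define

$$I_{ij}(\omega)=\mathbb E_{X^{ij}}\int_{\overline{xy}}\omega .$$

This functional is linear. It vanishes on exact forms, because $x$ and $y$ have the same law. If $\omega=b\cdot dT$, with $b$ Lipschitz and $T$ any one of the maps $T_l$, then

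$$I_{ij}(\omega)=\mathbb E_{X^{ij}}\,b(x)\cdot(Ty-Tx)+O\big(\operatorname{Lip}(b)\,e_{ij}\big). \tag{12}$$

By (11) and (12), it remains to bound $\sum_{i,j} I_{ij}(\omega_{ij})$.

*An approximate Stokes formula.* By (3), there are linear isometries $U_i$ from $L^2(\mu)$ into a common Hilbert space such that $\langle U_if,U_jf'\rangle=\mathbb E_{X^{ij}}f(x)f'(y)$. In particular,

$$\|(U_i-U_j)f\|^2=\mathbb E_{X^{ij}}(f(x)-f(y))^2\le\operatorname{Lip}(f)^2e_{ij}.$$

Letting $U_i$ act coordinatewise, the expectation in (12) equals $\langle U_ib,(U_j-U_i)T\rangle$. For any third index $l$,

$$\langle U_ib,(U_j-U_i)T\rangle-\langle U_lb,(U_j-U_l)T\rangle+\langle U_lb,(U_i-U_l)T\rangle=\langle(U_i-U_l)b,\,(U_j-U_i)T\rangle .$$

The right side is a product of two differences. By Cauchy–Schwarz and (12),

$$|I_{ij}(\omega)-I_{lj}(\omega)+I_{li}(\omega)|\le C\operatorname{Lip}(b)\,(e_{ij}+e_{li}+e_{lj}). \tag{13}$$

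Apply (13) to $\omega_{ij}$ and sum over $i,j$. The second and third terms sum to zero, because

$$\sum_jI_{lj}\Big(\sum_i\omega_{ij}\Big)=0,\qquad\sum_iI_{li}\Big(\sum_j\omega_{ij}\Big)=0.$$

Averaging over $l$ gives $|\sum I_{ij}(\omega_{ij})|\le o(1)\sum e_{ij}$. This proves (10). □

### 5.3. Sampled shapes

The effect of sampling on the cost is of first order in $\delta$. We show that this first-order effect is the same for all feasible points near the optimum.

*Proof of Theorem 2.* Keep the identifications of Section 5.2. For each $i$, couple the uniform measure on the $i$-th sample to $\mu$, with root mean square displacement $O(\delta)$.

Given a finite feasible point and $i\ne j$, draw $(p,q,p',q')$ from $Y^{ij}/n^2$. Pass the four points through these couplings, with independent randomness, to obtain $(x,y,x',y')$. This preserves (2a) and (2b). With identity diagonal blocks it also preserves (3), since conditional expectation does not increase $L^2$ norms. We obtain a continuum feasible point, to which (9) applies.

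Put

$$t=\tilde d_i(x,x')-\tilde d_j(y,y'),\quad a=\tilde d_i(p,p')-\tilde d_i(x,x'),\quad a'=\tilde d_j(q,q')-\tilde d_j(y,y').$$

The $L^2$ norms of $a$ and $a'$ are $O(\delta)$. So the finite cost of the pair is

$$\mathbb E\,\ell(t+a-a')=\mathbb E\,\ell(t)+\mathbb E\,\ell'(t)(a-a')+O(\delta^2).$$

In $L^2$, the variable $t$ is within $C\sqrt{e_{ij}}$ of both $h_{ij}(x,x')$ and $h_{ij}(y,y')$. Hence the middle term equals

$$\mathbb E\,\ell'(h_{ij}(x,x'))\,a-\mathbb E\,\ell'(h_{ij}(y,y'))\,a'+O(\delta\sqrt{e_{ij}}).$$

By (2b), the laws of $(p,x,p',x')$ and $(q,y,q',y')$ do not depend on the feasible point. Neither, therefore, do these two expectations. Combining this with (9), there is a number $V$ such that every finite feasible point satisfies

$$V+c\,\bar e-C\delta^2\le\operatorname{cost}\le V+C\,\bar e+C\delta^2 .$$

Optimal assignments from the first sample to each of the others generate consistent permutations with $\bar e=O(\delta^2)$. Thus

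$$V-C\delta^2\le\mathrm{SDP}\le\mathrm{OPT}\le V+C\delta^2,$$

and every minimizer of the relaxation has $\bar e=O(\delta^2)$. Finally, $\mathbb E\,d(p,q)^2\le C(e_{ij}+\delta^2)$. □

### 5.4. Symmetry creates a gap

Near a symmetric shape, a consistent matching must assign an element of $G$ to each member of the collection. We encode in this choice the problem of coloring a complete graph on $|G|+1$ vertices with $|G|$ colors.

For a vector field $u$ and a smooth function $\varphi$, set

$$\mathcal Bu(x,x')=\xi(x,x')\cdot u(x)+\xi(x',x)\cdot u(x'),\qquad \mathcal H\varphi(x,x')=\int_{\overline{xx'}}\varphi\,ds .$$

These are the first variations of $d$ under the flow of $u$ and under the change of metric $(1+\varepsilon\varphi)^2g$, respectively. The following is proved in Appendix C.

**Lemma 6.** If $u\in L^2$ and $\mathcal Bu=-\mathcal H\varphi$, then $u$ is smooth and the Lie derivative of $g$ along $u$ is $-2\varphi g$. If $G$ is finite, then $\|\mathcal Bu\|_{L^2}\ge c\|u\|_{L^2}$ for all $u$.

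*Proof of Theorem 1(b).* Let $q=|G|\ge2$, and normalize $\ell''(0)=2$.

*The shapes.* Let $\mathcal V=\{\mathcal Bu:u\in L^2,\ \operatorname{div}u=0\}$, which is closed by Lemma 6. For smooth $\varphi$ of mean zero, choose a smooth $u$ with $\operatorname{div}u=-k\varphi$. Let $\Lambda\varphi$ be the component of $\mathcal H\varphi+\mathcal Bu$ orthogonal to $\mathcal V$. This does not depend on $u$, and $\Lambda$ is linear and $G$-equivariant.

By Lemma 6, each element of $\ker\Lambda$ comes from a conformal Killing field. Such fields form a finite-dimensional space on a closed manifold. On the other hand, functions supported in the disjoint translates of a small ball provide arbitrarily many copies of the regular representation of $G$. So the range of $\Lambda$ contains $q$ copies of the regular representation. By polar decomposition, it contains an equivariant isometric copy of $\mathbb R^q\otimes\mathbb R[G]$.

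Taking the vertices of a regular simplex in $\mathbb R^q\otimes\{\mathrm{id}\}$, we obtain unit vectors $H_i=\Lambda\varphi_i$, $0\le i\le q$, such that for $i\ne j$,

$$\|H_i-\gamma^*H_j\|^2=\begin{cases}2+2/q,&\gamma=\mathrm{id},\\ 2,&\gamma\ne\mathrm{id}.\end{cases} \tag{14}$$

Let $g_i=(1+\varepsilon\varphi_i)^2g$, and fix a small $\eta>0$. Choose smooth fields $u_i$ with $\operatorname{div}u_i=-k\varphi_i$ such that $\hat H_i=\mathcal H\varphi_i+\mathcal Bu_i$ is within $\eta$ of $H_i$. Moser's construction [Mos65], composed with a volume-preserving flow, gives diffeomorphisms $T_i=\mathrm{id}+\varepsilon u_i+O(\varepsilon^2)$ that push $\mu$ to $\mu_i$. We identify shape $i$ with $(M,\tilde d_i,\mu)$ as before. By dominated convergence,

$$\tilde d_i=d+\varepsilon\hat H_i+o(\varepsilon)\quad\text{in }L^2 .$$

*A relaxed solution.* For $i\ne j$, let $Y^{ij}$ be the mixture of the lifts of all $\gamma\in G$, with weight $1/q^2$ on the identity and $(q+1)/q^2$ on every other element. Let $\Pi$ be the projection onto $G$-invariant functions. As an operator,

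$$X^{ij}=\Pi-q^{-1}(I-\Pi).$$

On the range of $\Pi$ the block matrix is the all-ones matrix, and on its complement it is the Gram matrix of the simplex. So (3) holds. By (14),

$$\sum_{i\ne j}\operatorname{cost}(Y^{ij})=\varepsilon^2\Big(2q(q+1)+\frac{2(q+1)}{q^2}+O(\eta)+o(1)\Big). \tag{15}$$

*Consistent matchings.* Consider consistent matchings of cost $O(\varepsilon^2)$ along any sequence $\varepsilon\to0$. We pass to subsequences freely. The laws of $(x,T_{ij}x)$ converge to couplings of zero distortion, which are graphs of isometries $\gamma_{ij}$. Thus $T_{ij}\to\gamma_{ij}$ in measure, and the $\gamma_{ij}$ are consistent. Two of the $q+1$ elements $\gamma_{0j}$ coincide, so $\gamma_{ij}=\gamma_{ji}=\mathrm{id}$ for some $i\ne j$.

Fix any pair $i\ne j$, and put $\gamma=\gamma_{ij}$ and $T=\gamma^{-1}T_{ij}$. Then $\|d(Tx,Tx')-d(x,x')\|_{L^2}=O(\varepsilon)$. The set of $x$ with $x,Tx\in\Omega$ has measure bounded below. Integrating the square of (6) over this set and over all $x'$, and using Lemma 1, gives $\|T-\mathrm{id}\|_{L^2}=O(\varepsilon)$.

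Hence $(T-\mathrm{id})/\varepsilon$ converges weakly to a tangent field $u$. Expanding the identity $\int(f\circ T-f)\,d\mu=0$ for smooth $f$ shows that $\operatorname{div}u=0$. Set

$$t(x,x')=\tilde d_i(x,x')-\tilde d_j(T_{ij}x,T_{ij}x').$$

The functions $t/\varepsilon$ are bounded in $L^2$. Since $T_{ij}$ preserves measure and tends to $\gamma$, we have $\hat H_j(T_{ij}\cdot,T_{ij}\cdot)\to\gamma^*\hat H_j$ in $L^2$. The remainder in Lemma 4(b) for the lift of $T$ is $O(\varepsilon^2)$ in $L^1$. Therefore

$$t/\varepsilon\rightharpoonup\hat H_i-\gamma^*\hat H_j-\mathcal Bu .$$

The component of this limit orthogonal to $\mathcal V$ is $H_i-\gamma^*H_j$.

Setting $t$ to zero where $|t|>\sqrt\varepsilon$ changes $t/\varepsilon$ by $O(\sqrt\varepsilon)$ in $L^1$, so it does not change the weak limit. On the remaining set, $\ell(t)\ge(1-o(1))t^2$. Weak lower semicontinuity of the norm and (14) give

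$$\sum_{i\ne j}\operatorname{cost}(T_{ij})\ge\varepsilon^2\Big(2q(q+1)+\frac4q-o(1)\Big).$$

For $q\ge2$ we have $2(q+1)/q^2<4/q$. Comparison with (15), for small $\eta$, completes the proof. □

## 6. Limitations and concluding remarks

Near an anchored manifold with finite isometry group, and in particular near any surface with such a group, symmetry is the only obstruction to exactness of the continuum CCM-SDP. Near an asymmetric one, the finite relaxation is accurate to second order in the sampling error.

The neighborhoods and constants come partly from compactness arguments, and we give no numerical values for them. Thus we do not claim that a particular benchmark lies within their range. For independent finite samples we bound the gap, but do not prove that it is zero. Theorem 1(b) uses at least three shapes, and exactness for two shapes near a symmetric surface remains open. Partial matchings, manifolds with boundary and continuous isometry groups are not treated.

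## A. Anchored manifolds

*Proof of Proposition 1.* Fix $o$, and let $E_z$ be the span of the gradients of the functions $P_\lambda(o,\cdot)$ at $z$. Its dimension is lower semicontinuous, and hence locally constant on an open dense set. We claim that, at points $z$ of this set, *$E_z$ contains the terminal velocity of every geodesic from $o$ to $z$.*

Any vector orthogonal to $E_z$ extends locally to a smooth field $V$ that annihilates every $P_\lambda(o,\cdot)$. So $V$ annihilates the distribution $w(t,\cdot)=\cos(t\sqrt{-\Delta})\delta_o$. We use two standard facts [Hör85].

- If $Vw=0$, then every covector in the wavefront set of $w$ annihilates $V$.
- For every unit-speed geodesic $\gamma$ from $o$, the wavefront set of $w$ contains a covector over $(t,\gamma(t))$ with spatial part $\dot\gamma(t)$.

Together they prove the claim.

*Aspherical manifolds.* We use a volume argument in the style of [Gro83]. The group $\Gamma=\pi_1(M)$ is torsion-free, so it acts freely on the contractible simplex $\Sigma$ with vertex set $\Gamma$. Lift $o$ to a point $\tilde o$ of the universal cover. Take a smooth, compactly supported $\chi\ge0$ that is positive on $[0,\operatorname{diam}M]$. After normalization, the weights $\chi(d(z,a\tilde o))$, $a\in\Gamma$, define an equivariant map to $\Sigma$. It descends to a Lipschitz homotopy equivalence $f:M\to\Sigma/\Gamma$ with image in a finite subcomplex.

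Suppose that, for almost every $z$, the terminal velocities of geodesics from $o$ fail to span $T_zM$. Then $df$ has rank less than $k$ almost everywhere, so $f(M)$ has zero $k$-dimensional Hausdorff measure. In each cell of dimension at least $k$, starting from the top, project radially from a point outside the image. These projections are Lipschitz on the compact image, so they keep its measure zero. They deform $f$ into the $(k-1)$-skeleton, which contradicts $H_k(M;\mathbb Z_2)\ne0$.

By Sard's theorem, the velocities therefore span at some regular value of $\exp_o$. By the inverse function theorem, they span throughout a neighborhood of it. The claim now shows that $o$ is an anchor.

*Surfaces.* If $M$ is not anchored, then $\dim E_z\le1$ for all $o$ and $z$. By the claim, every $P_\lambda(o,\cdot)$ is radial near $o$. Choose $\lambda>0$ with $P_\lambda(o,o)>0$, and write $f(r)$ for this radial function. In polar coordinates, where $g=dr^2+J^2d\theta^2$,

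$$f''+(J_r/J)f'=-\lambda f.$$

Since $f''(0)\ne0$, the quotient $J_r/J$ is radial near $o$, and so is the curvature $-J_{rr}/J$. Thus the differential of the curvature vanishes at every $o$, and the curvature is constant. It must be positive, because otherwise $M$ would be aspherical.

*Simple spectrum.* Choose $o$ outside the nodal sets of all eigenfunctions. The functions $P_\lambda(o,\cdot)$ then form an eigenbasis, whose span is dense in $C^1(M)$. □

## B. Extension of local isometries

We use two unique continuation theorems.

- A Laplace eigenfunction that vanishes on a nonempty open set is zero [Aro57].
- If $h\in L^2$ and $\cos(t\sqrt{-\Delta})h$ vanishes on $(-R,R)\times V$, with $V$ open, then $h$ vanishes on $V_R=\{z:d(z,V)<R\}$ [Tat95]; see also [HLOS18].

By duality and finite propagation speed, the second theorem says that the functions $\cos(t\sqrt{-\Delta})f$, with $f\in C_c^\infty(V)$ and $|t|<R$, span a dense subspace of $L^2(V_R)$.

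*Proof of Lemma 3.* Let $U$ be the domain of $\phi$. By the first theorem, the functions $P_\lambda(p,\cdot)$ with $p\in U$ span the $\lambda$-eigenspace, and likewise for $\phi(U)$. Their inner products are the numbers $P_\lambda(p,q)$. Hence $P_\lambda(p,\cdot)\mapsto P_\lambda(\phi p,\cdot)$ defines a unitary operator $\mathcal U$ that commutes with $\Delta$ and fixes constants. Since $\phi$ preserves volume, $\mathcal Uf=f\circ\phi^{-1}$ for $f$ supported in $U$.

Apply the density statement to small balls around $p\in U$ and $\phi p$. It shows that $\mathcal U$ maps $L^2(B(p,R))$ onto $L^2(B(\phi p,R))$ for every $R>0$. So $\mathcal U$ conjugates multiplication by $d(p,\cdot)$ to multiplication by $d(\phi p,\cdot)$.

By (5) and Stone–Weierstrass, each of these two families of functions generates $C(M)$. Conjugation by $\mathcal U$ is therefore an automorphism of $C(M)$. It is induced by a homeomorphism $\gamma$ with $d(\phi p,\gamma z)=d(p,z)$, and taking $z=p$ shows that $\gamma$ extends $\phi$.

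Since $\mathcal U1=1$, we have $\mathcal Uf=f\circ\gamma^{-1}$ for all continuous $f$. Thus $\gamma$ preserves $\mu$ and the heat kernel. By Varadhan's formula $d^2=-\lim_{t\to0}4t\log p_t$, it is an isometry. □

## C. Estimates for the distance function

*Proof of Lemma 4.* We begin with (c). By compactness it suffices to consider a convergent sequence of base points $x_n\to x$. For almost every $x'$, the minimizing $g$-geodesic from $x$ to $x'$ is unique. The minimizing geodesics that define both gradients converge to it, so bounded convergence applies.

(a) The function $f=d'^2/2$ is semiconcave on $M\times M$, uniformly in $g'$ [Vil09, Chapter 10]. In product charts, its partial differentials $v=\partial_xf$ and $w=\partial_{x'}f$ therefore have locally bounded variation. For each $x$, semiconcavity and the bound on $|w|$ bound the total variation of $w(x,\cdot)$. Hence, for Borel sets $E$,

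$$|D_{x'}w|(E\times M)\le C\mu(E).$$

Following the minimizing geodesic backwards for unit time gives $v=\Psi(x',w)$ almost everywhere, with $\Psi$ uniformly Lipschitz. Taking difference quotients, and using the symmetry of distributional second derivatives, we get

$$|D_xv|\le C|D_xw|=C|D_{x'}v|\le C\big(\mu\otimes\mu+|D_{x'}w|\big).$$

Thus $|D_xv|(E\times M)\le C\mu(E)$. The map $x\mapsto v(x,\cdot)\in L^1$ is continuous, by the argument for (c), and so it is Lipschitz.

Away from the diagonal, the same follows for $\partial_xd'=v/d'$. Near the diagonal, $\xi'$ is smooth for $x\ne x'$, with derivative $O(1/d)$. This is integrable in $x'$ because $k\ge2$.

(b) Write $e=\mathbb E\,d(x,y)^2$. Semiconcavity of $f$ and the inequality $a-b\le(a^2-b^2)/2b$ give

$$\rho\le C\,\frac{d(x,y)^2+d(x',y')^2}{d(x,x')}\quad\text{almost surely.}$$

Since $x'$ is independent of $(x,y)$ and $1/d(x,\cdot)$ has bounded integral, $\mathbb E\rho_+\le Ce$.

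Let $\Phi=\int d'(\cdot,x')\,d\mu'(x')$, where $\mu'$ is the normalized volume of $g'$. The pairs $(x,x')$ and $(y,y')$ have the same law, so

$$\mathbb E\rho=-2\,\mathbb E\,\nabla\Phi(x)\cdot(y-x).$$

By (a), $\nabla\Phi$ is Lipschitz. Since $\mathbb E\Phi(y)=\mathbb E\Phi(x)$, it follows that $|\mathbb E\rho|\le Ce$. Finally, $\mathbb E|\rho|=2\,\mathbb E\rho_+-\mathbb E\rho$. □

*Proof of Lemma 6.* Define

$$\mathcal Lu(x)=\int\mathcal Bu(x,x')\,\xi(x,x')\,d\mu(x')=A(x)u(x)+Ku(x).$$

Here $A(x)=\int\xi(x,x')\otimes\xi(x,x')\,d\mu(x')$ is positive definite on $T_xM$, and it is Lipschitz by Lemma 4(a). The operator $K$ has a bounded kernel, so it is compact on $L^2$. Moreover, $\langle\mathcal Lu,u\rangle=\frac12\|\mathcal Bu\|^2$.

Suppose that $\mathcal Bu=-\mathcal H\varphi$. Then $Au=-Ku-\int\mathcal H\varphi\,\xi\,d\mu(x')$, which is continuous by dominated convergence. So $u$ is continuous, and the equation holds at all pairs off the diagonal and the cut locus.

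Near any point, choose $k$ nearby points $x'$ in independent directions. The equation becomes an invertible linear system for $u(x)$ with smooth coefficients, so $u$ is smooth. Letting $x'\to x$ in a unit direction $v$ gives $g(\nabla_vu,v)=-\varphi$, as claimed.

In particular, $\ker\mathcal L$ consists of Killing fields, and is trivial if $G$ is finite. Since $\mathcal L\succeq0$ is a compact perturbation of $A$, it is then coercive. □

## D. Construction of the stationary maps

*Proof of Lemma 5.* Normalize $\ell''(0)=1$ and put $\alpha=1/2$. We apply Schauder's fixed point theorem. The cut locus causes no loss of regularity, because $d\omega_{ij}$ involves only first derivatives of the distances.

*The linear problem.* For small $\kappa>0$, choose $\tilde{\mathcal L}=\tilde A+\tilde K$, where $\tilde A$ is smooth and symmetric, $\tilde K$ has a smooth kernel, and

$$\|\tilde A-A\|_{C^\alpha}+\|\tilde K-K\|_{L^2\to L^2}\le\kappa .$$

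By Lemma 6, $\tilde{\mathcal L}$ is uniformly coercive. Given a 1-form $\beta$ and a mean-zero function $f$, the Lax–Milgram theorem on divergence-free fields gives a unique $w$ such that

$$\tilde{\mathcal L}w-\beta\ \text{ is exact},\qquad\operatorname{div}w=f. \tag{16}$$

This solution satisfies

$$\|w\|_{L^2}\le C\big(\|\beta\|_{L^2}+\|f\|_{H^{-1}}\big), \tag{17}$$

$$\|w\|_{C^{1,\alpha}}\le C\big(\|d\beta\|_{C^\alpha}+\|f\|_{C^\alpha}\big)+C_\kappa\|w\|_{L^2}. \tag{18}$$

Inequality (18) is the Schauder estimate for the div–curl system $d(\tilde Aw)=d\beta-d\tilde Kw$, $\operatorname{div}w=f$. Its principal coefficients are uniformly elliptic and bounded in $C^\alpha$, so $C$ is independent of $\kappa$. Lower-order terms are absorbed into the last term by interpolation.

*The fixed point map.* Let $\mathcal K$ be the set of $m$-tuples of vector fields with $\|u_j\|_{C^{1,\alpha}}\le1$ and $\|u_j\|_{L^2}\le\theta$ for all $j$. It is convex, and compact in $C^1$. Below, $o(1)$ tends to zero as $\theta,\varepsilon\to0$ with $\kappa$ fixed, uniformly on $\mathcal K$ and in $m$. By interpolation $\|u_j\|_{C^1}=o(1)$, so $T_j(x)=\exp_xu_j(x)$ is a diffeomorphism. Define

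$$\beta_j=\frac1m\sum_i\big(\tilde{\mathcal L}(u_j-u_i)-\omega_{ij}\big),\qquad f_j=\operatorname{div}u_j-\Big(\frac{T_j^*\mu_j}{\mu}-1\Big).$$

Let $w_j$ solve (16) with these data.

*Weak estimates.* Let $T^t=\exp(tu_j)$. Integrating the derivative of $d(T^tx,T^tx')$ over $t\in[0,1]$ and using Lemma 4(c) gives

$$\|\tilde d_j-d-\mathcal Bu_j\|_{L^2}\le o(1)\theta+C\varepsilon.$$

Insert this into the definition of $\omega_{ij}$. Using $\ell'(h)=h+O(h^2)$ and Lemma 4(c) once more, we obtain

$$\|\omega_{ij}-\mathcal L(u_j-u_i)\|_{L^2}\le o(1)\theta+C\varepsilon .$$

Next, $\operatorname{Jac}T_j-1$ is the divergence of the field $\int_0^1\operatorname{Jac}(T^t)\,(dT^t)^{-1}\partial_tT^t\,dt$. This field differs pointwise from $u_j$ by at most $o(1)|u_j|$. Therefore

$$\|\beta_j\|_{L^2}+\|f_j\|_{H^{-1}}\le(C\kappa+o(1))\theta+C\varepsilon. \tag{19}$$

*Strong estimates.* For Lipschitz functions $a,b$, the identity $d(\ell'(a-b)\,db)=\ell''(a-b)\,da\wedge db$ holds in distributions. Thus, in local coordinates,

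$$d\omega_{ij}=-\sum_{r,s}N_{rs}\,dT_i^r\wedge dT_j^s,$$

$$N_{rs}(x)=\int\ell''(h_{ij}(x,x'))\,(\partial_rd_i)(T_ix,T_ix')\,(\partial_sd_j)(T_jx,T_jx')\,d\mu(x').$$

The functions $N_{rs}$ are uniformly Lipschitz by Lemma 4(a), and they converge uniformly to $A_{rs}$ by Lemma 4(c). Hence $\|N-A\|_{C^\alpha}=o(1)$.

Expressions of at least second order in the fields and their first derivatives are $o(1)$ in $C^\alpha$, since $\|u_j\|_{C^1}=o(1)$ and $\|u_j\|_{C^{1,\alpha}}\le1$. The symmetry of $A$ now gives

$$d\omega_{ij}=\sum_{r,s}A_{rs}\,d(u_j-u_i)^r\wedge dx^s+o(1)\quad\text{in }C^\alpha .$$

The same formula holds for $d\tilde{\mathcal L}(u_j-u_i)$, with $\tilde A$ in place of $A$. Also, $f_j$ consists of higher-order expressions of the above kind and a density term that is $O(\varepsilon)$ in $C^\alpha$. Therefore

$$\|d\beta_j\|_{C^\alpha}+\|f_j\|_{C^\alpha}\le C\kappa+o(1). \tag{20}$$

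*Conclusion.* Choose $\kappa$ small, then $\theta$ small, and then $\varepsilon$ small compared with $\theta$. By (17)–(20), the map $u\mapsto w$ sends $\mathcal K$ into itself. It is continuous from $C^1$ to $L^2$, by dominated convergence and (17). Since its image is bounded in $C^{1,\alpha}$, it is continuous in $C^1$. By Schauder's theorem it has a fixed point.

At a fixed point, $T_j^*\mu_j=\mu$. Moreover, with $\bar u=m^{-1}\sum_iu_i$, the form

$$\tilde{\mathcal L}\bar u+\frac1m\sum_i\omega_{ij}$$

is exact for every $j$. Average this over $j$. Since each $\omega_{ij}+\omega_{ji}$ is exact, so is $\tilde{\mathcal L}\bar u$. Hence $\sum_i\omega_{ij}$ is exact for every $j$. Finally, taking $\theta$ small puts every $T_j$ within $\eta$ of the identity in $C^1$. □
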